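# Distributed Stochastic $K$-Level Optimization Over Networks: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Gao and Huang (2026) proved a convergence theorem for CE-DSMGD-VR, a decentralized variance-reduced method with compressed communication for stochastic $K$-level optimization. Their proof uses 26 lemmas and a potential function with $14K+7$ terms. We prove the theorem from five short lemmas, without constructing a potential function. A rescaling of the variables lets us treat all levels at once, and an energy inequality separates the compression error from the consensus error. Three scalar inequalities then finish the proof. The argument allows a wider range of hyperparameters and yields the iteration complexity $O\big(1/(N\epsilon^3)+1/(\delta(1-\lambda)\epsilon^2)\big)$.

## 1. Introduction

Consider $N$ workers that hold different data and exchange compressed messages along the edges of a graph. Their common task is

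$$
\min_x\ F(x)=f_{K+1}(x,y_K^*(x)),\qquad y_k^*(x)=\arg\min_{y}f_k(y,y_{k-1}^*(x)),\quad 1\le k\le K, \tag{1}
$$

where $y_0^*(x)=x$ and $f_k=\frac1N\sum_n f_k^{(n)}$. Worker $n$ can only sample derivatives of its own functions $f_k^{(n)}$.

Zhang, Zhang, Gao and Huang (2026), cited below as [ZZGH], introduced CE-DSMGD-VR for this problem. Their Theorem 5.1 bounds the average squared hypergradient along its iterates. Two features of their analysis account for much of its length.

- **Coupling between levels.** Each error at one level enters the recursions at other levels, so the weights of the potential must satisfy a large system of inequalities.
- **Coupling between consensus and compression.** Each of these two errors is bounded in terms of the other, so their weights must be chosen together.

Both couplings can be removed before any errors are combined.

### 1.1. Contribution

- **A simpler proof.** After a geometric rescaling, the total interaction between levels is at most a quarter of the strong convexity constant (Lemma A.1). The movement of compressed gossip is bounded by its input alone, with no reference to the consensus error or the spectral gap (Lemma D.1). The remaining steps are standard estimates, which we prove in full. We use no lemma of [ZZGH].
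- **A stronger statement.** We keep the projection, the compression, and the separate step sizes and momentum parameters. Corollary 5.2 recovers the bound of [ZZGH] from their hyperparameter conditions, with the regularity constants normalized as in Section 3.2. Corollary 5.3 improves their iteration complexity.

## 2. Related Works

Yang et al. (2023) studied multi-level optimization over networks with a method that communicates matrices. Bilevel methods can instead maintain a Hessian-inverse-vector product as an extra variable (Dagréou et al., 2022). Zhang et al. (2023) and Dong et al. (2023) used a projected version of this variable over networks, and [ZZGH] extended it to $K$ levels with compression. We know of no other proof of the theorem of [ZZGH].

The communication scheme comes from CHOCO-Gossip (Koloskova et al., 2019) and BEER (Zhao et al., 2022). For single-level problems, DoCoM (Yau & Wai, 2023) and MoTEF-VR (Islamov et al., 2024) combine it with the STORM estimator (Cutkosky & Orabona, 2019). The analyses of BEER, DoCoM and MoTEF-VR all use weighted potentials. BEER and MoTEF-VR take a mixing step of order $\delta(1-\lambda)$, and their complexities contain the term $1/(\delta(1-\lambda)^3\epsilon^2)$. Without compression, Koloskova et al. (2021) sharpened the dependence of gradient tracking on the spectral gap. Recent analyses of compressed decentralized methods include Zhou et al. (2026) and Alghunaim & Yuan (2026).

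Our tools have the following origins.

- Comparing norms of whole error sequences is the small-gain method, which Nedić et al. (2017) applied to gradient tracking.
- Xin et al. (2021) sum STORM errors over time and absorb them in the descent inequality. Theirs is the closest proof strategy to ours, and Lemmas B.1 and C.1 are versions of their estimates.
- Shen & Chen (2022) view nested problems as chains of strongly monotone recursions. Shrinking the off-diagonal part of a triangular matrix by diagonal scaling is classical (Horn & Johnson, 2013, Section 5.6).
- Lemma D.1 combines the compression recursion of EF21 (Richtárik et al., 2021) with the view of gossip as gradient descent on the Laplacian energy, used for example by Yuan et al. (2016).

## 3. Preliminaries

### 3.1. Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a Hessian or Jacobian. For a sampled quantity, $|\cdot|_\xi=(\mathbb E_\xi|\cdot|^2)^{1/2}$. For $k\le K$, let $H_k=\nabla^2_{11}f_k$, and let $J_k=\nabla_{12}^2f_k$ be the derivative of $\nabla_1f_k$ in its second argument.

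**Assumption 3.1.** For $k\le K$, $f_k$ is $\mu$-strongly convex in its first argument. Also, $F_*=\inf F>-\infty$.

**Assumption 3.2.** On each worker, each sampled derivative $\phi\in\{\nabla_1f_{K+1},\nabla_2f_{K+1},\nabla_1f_k,H_k,J_k\}$ satisfies

$$|\phi(v,w;\xi)-\phi(v',w';\xi)|_\xi\le L(|v-v'|+|w-w'|).$$

The sampled $\nabla_2f_{K+1}$, $H_k$ and $J_k$ also satisfy $|\phi|_\xi\le L$.

**Assumption 3.3.** The sampled derivatives are unbiased and have variance at most $\sigma^2$. Samples are independent across workers and iterations.

**Assumption 3.4.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its other eigenvalues have modulus at most $\lambda<1$.

**Assumption 3.5.** The compressor satisfies $|v-\mathcal C(v)|^2\le(1-\delta)|v|^2$ for some $\delta\in(0,1]$.

Throughout, $\kappa=L/\mu\ge1$, $p=1-\lambda$ and $D=I-W$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $K,L,\mu,\sigma$. As in [ZZGH], they may be exponential in $K$.

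### 3.2. Normalization of the Constants

The assumptions above follow from those of [ZZGH], with bounds "in expectation" read in mean square, as their proofs use them. We have enlarged their six upper bounds $L_f,L_g,L_J,L_H,C_f,C_J$ to a common value $L$. This excludes no problem instance. It changes their projection radii and hyperparameter thresholds only by problem-dependent constant factors.

Some such normalization is necessary. The radius $(C_J/\mu)^{K-k+1}$ in their analysis tacitly assumes $C_f\le C_J$. For example, take $K=1$, identical noiseless workers, $f_1=\frac12(y-x)^2$ and $f_2=\frac12x^2+2y$. With radius $C_J/\mu=1$, the algorithm below never leaves $(x,y,z)=(-1,-1,1)$, although $F'(-1)=1$. We therefore always evaluate their numerical thresholds at the common value $L$.

## 4. Algorithm

This section restates the method of [ZZGH] in stacked form.

### 4.1. Recursive Hessian-Inverse-Vector Product

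With all derivatives evaluated along $y^*(x)$, define

$$z_K^*=H_K^{-1}\nabla_2f_{K+1},\qquad z_k^*=H_k^{-1}J_{k+1}^\top z_{k+1}^*\quad(k<K).$$

Then $|z_k^*|\le\kappa^{K-k+1}$. Implicit differentiation gives $\partial y_k^*/\partial x=-H_k^{-1}J_k\,\partial y^*_{k-1}/\partial x$, and hence

$$\nabla F=\nabla_1f_{K+1}+(-1)^KJ_1^\top z_1^*.$$

We order the variables as blocks

$$u=(u^0,\dots,u^{2K})=(x,y_1,\dots,y_K,z_K,\dots,z_1).$$

They range over the closed convex set $\mathcal U=\{u:|z_k|\le\kappa^{K-k+1}\text{ for all }k\}$. Put $y_0=x$, and evaluate $H_k$ and $J_k$ at $(y_k,y_{k-1})$. The search direction $g(u)$ has blocks

$$
\begin{aligned}
g^0&=\nabla_1f_{K+1}(x,y_K)+(-1)^KJ_1^\top z_1, & g^k&=\nabla_1f_k(y_k,y_{k-1})\quad(1\le k\le K),\\
g^{K+1}&=H_Kz_K-\nabla_2f_{K+1}(x,y_K), & g^{2K+1-k}&=H_kz_k-J_{k+1}^\top z_{k+1}\quad(1\le k<K).
\end{aligned}\tag{2}
$$

At $u^*(x)=(x,y^*(x),z^*(x))\in\mathcal U$, we have $g^0=\nabla F(x)$ and $g^i=0$ for $i\ge1$.

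Let $g_n(u;\xi)$ be (2) formed from the sampled derivatives of worker $n$, and let $g_n(u)$ be its expectation. Then $g=\frac1N\sum_ng_n$.

### 4.2. CE-DSMGD-VR

Column $n$ of each matrix below belongs to worker $n$. The matrices $G(U;\xi)$ and $G(U)$ have columns $g_n(u^{(n)};\xi^{(n)})$ and $g_n(u^{(n)})$. The rows fall into three groups $s\in\{x,y,z\}$, on which the diagonal matrices $\gamma$ and $\alpha$ equal $\gamma_s$ and $\alpha_s$. The map $\Pi$ projects each column onto $\mathcal U$, and $\mathcal C$ acts on each block of each column.

**Algorithm 1.** Take $U_0=\hat U_0=u_0\mathbf 1^\top$ with $u_0\in\mathcal U$. Let $P_0=M_0$ be the average of $S_0$ independent samples of $G(U_0;\xi)$, and let $\hat P_0\in\{0,\mathcal C(P_0),P_0\}$. For $t=0,\dots,T-1$, set

$$
\begin{aligned}
U_{t+1}&=\Pi(\tilde U_t),\qquad \tilde U_t=U_t-\eta\gamma P_t-\rho\eta\,\hat U_tD,\\
M_{t+1}&=(I-\eta^2\alpha)\big(M_t-G(U_t;\xi_{t+1})\big)+G(U_{t+1};\xi_{t+1}),\\
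P_{t+1}&=P_t+M_{t+1}-M_t-\beta\hat P_tD,\\
\hat U_{t+1}&=\hat U_t+\mathcal C(U_{t+1}-\hat U_t),\qquad \hat P_{t+1}=\hat P_t+\mathcal C(P_{t+1}-\hat P_t).
\end{aligned}
$$

The initialization is the one implicit in the $t=0$ estimates of [ZZGH].

## 5. Theoretical Analysis

### 5.1. Convergence Rate

Let $\bar x_t$ be the average of the workers' copies of $x$. The starting point enters the bound through

$$\mathrm{err}_y=\sum_k|y_{k,0}-y_k^*(x_0)|^2,\qquad \mathrm{err}_z=\sum_k|z_{k,0}-z_k^*(x_0)|^2,$$

$$\zeta=\frac1N\sum_n\Big(|\nabla_1f_{K+1}^{(n)}(x_0,y_{K,0})|^2+\sum_{k\le K}|\nabla_1f_k^{(n)}(y_{k,0},y_{k-1,0})|^2\Big).$$

Set $c=10^{-3}/\kappa$ and $\omega=(5\kappa)^{-(2K+1)}/(2\kappa)$.

**Theorem 5.1.** *Let Assumptions 3.1–3.5 hold, and let the positive hyperparameters satisfy*

$$\beta\le\delta/10,\qquad \rho\eta\le\delta/10,\qquad \alpha_s\eta^2\le1\quad(s=x,y,z), \tag{3}$$

$$L\max\{\gamma_y,\gamma_z\}\le c\min\Big\{\rho p,\ \frac{\beta p}{\eta},\ \sqrt{\alpha_xN},\ \sqrt{\alpha_zN}\Big\},\qquad L\gamma_y\le c\sqrt{\alpha_yN}, \tag{4}$$

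$$\gamma_x\le\omega\min\{\gamma_y,\gamma_z\}. \tag{5}$$

*Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(\bar x_t)|^2\le\frac{2(F(x_0)-F_*)}{\eta\gamma_xT}+O(\mathcal R), \tag{6}$$

*where*

$$\mathcal R=\frac{\mathrm{err}_y}{\eta\gamma_yT}+\frac{\mathrm{err}_z}{\eta\gamma_zT}+\frac{1+\zeta}{\beta pT}+\sigma^2\sum_{s\in\{x,y,z\}}\Big(\alpha_s^2\eta^4+\frac1{S_0T}\Big)\Big(\frac1{\alpha_s\eta^2N}+\frac1{\beta^2p^2}\Big).$$

**Corollary 5.2 (Theorem 5.1 of [ZZGH]).** *Let Assumptions 3.1–3.5 hold. Suppose that $\eta\le\min\{1,\alpha_x^{-1/2},\alpha_y^{-1/2},\alpha_z^{-1/2}\}$ and that the hyperparameters satisfy Eq. (58) of [ZZGH]. Put $\chi=\alpha_z/\alpha_x$. Then (6) holds with $\mathcal R$ replaced by*

$$
\begin{aligned}
&\frac{\chi\,\mathrm{err}_y}{\eta\gamma_yT}+\Big(\frac1{\gamma_z}+\frac{\gamma_z}{\alpha_xN}+\frac{\gamma_z}{\beta^2p^2}\Big)\frac{\mathrm{err}_z}{\eta T}+\frac{\zeta}{\beta p\eta T}+\Big(\frac{\chi}{\alpha_y}+\frac1{\alpha_x}\Big)\frac1{\eta^2NS_0T}\\
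&\quad+\frac{(\alpha_x+\chi\alpha_y+\chi\alpha_z)\eta^2}{N}+\frac{1+1/S_0}{\beta^2p^2\eta T}+\frac{(\alpha_x^2+\alpha_y^2+\alpha_z^2)\eta^3}{\beta^2p^2}.
\end{aligned}\tag{7}
$$

Appendix F lists the parts of their Eq. (58) that we need and checks that they imply (3)–(5).

**Corollary 5.3.** *For $\epsilon\in(0,1)$, suitable hyperparameters make the left side of (6) $O(\epsilon^2)$ with*

$$T=O\Big(\frac1{N\epsilon^3}+\frac1{\delta(1-\lambda)\epsilon^2}\Big).$$

*Here the constants also depend on $F(x_0)-F_*$, $\mathrm{err}_y$, $\mathrm{err}_z$ and $\zeta$.*

*Proof.* Put $\tau=\min\{\delta p,N\epsilon\}$, and take

$$\eta=1,\quad\rho=\beta=\frac\delta{10},\quad\alpha_s=\frac{\tau^2}N,\quad\gamma_y=\gamma_z=\frac{\gamma_x}\omega=\frac{c\tau}{10L},\quad S_0=\lceil1/\tau\rceil.$$

Then (3)–(5) hold, and the right side of (6) is $O(1/(\tau T)+\tau^2/N^2)$. Choose $T=\lceil1/(\tau\epsilon^2)\rceil$. ∎

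*Remark 5.4.* The complexity stated in [ZZGH] is $O(1/(N\delta^2(1-\lambda)^4\epsilon^3))$, in the regime $N\epsilon=O(1)$.

### 5.2. Proof Sketch

We measure every sequence by its root mean square over the whole run. Three quantities matter: the size of the tracker $P$, the error $\mathcal E$ of $P$ as an estimate of $g$ at the average iterate, and the distance $e$ from that iterate to $u^*(\bar x)$.

Appendix A rescales the problem. Appendix B bounds $e$ and gives the descent inequality. Appendices C and D supply the estimates that make $\mathcal E$ a small fraction of $P$. Appendix E solves the three resulting inequalities and finds that the hypergradient error is small enough for the descent inequality to absorb.

## 6. Conclusion

After rescaling, the $K$-level analysis is no longer than a bilevel one. Among the hyperparameter conditions, only (5) involves $K$. The mixing steps need to be small relative to $\delta$, but not relative to the spectral gap.

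## A. Properties of $K$-Level Problems

**Notations.** For a matrix $V$ with one column per worker, put $|V|^2=\frac1N\|V\|_F^2$, with the matching inner product. We identify a vector with the matrix that repeats it in every column. Let $\bar V$ be the mean column and $V^\perp=V-\bar V$, so that $|V|^2=|\bar V|^2+|V^\perp|^2$. For a random sequence, put

$$\|V\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E|V_t|^2,\qquad \Delta V_t=V_{t+1}-V_t.$$

All such norms below are finite, because each update grows at most linearly in mean square.

For $\theta\in(0,1]$ we use two elementary facts. By convexity,

$$((1-\theta)a+b)^2\le(1-\theta)a^2+b^2/\theta. \tag{8}$$

By summation, a nonnegative sequence with $\phi_{t+1}\le(1-\theta)\phi_t+\psi_t$ satisfies

$$\theta\sum_{t<T}\phi_t\le\phi_0+\sum_{t<T}\psi_t. \tag{9}$$

**Rescaling.** Let $\omega_i=(5\kappa)^{-i}$ for $0\le i\le K$, and $\omega_i=(5\kappa)^{-i}/(2\kappa)$ for $K<i\le2K+1$. For $1\le i\le 2K$, multiply $u^i$ and $g^i$ by $\omega_i$. Leave $x$ unchanged and multiply $g^0$ by $\omega_{2K+1}=\omega$. Scale $U,\hat U$ like $u$, and $M,P,\hat P$ like $g$.

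Through Appendix E, these symbols, along with $G$, $u^*$ and $\mathcal U$, denote the rescaled objects. Algorithm 1 keeps its form: balls become balls, and $v\mapsto\omega_i\mathcal C(v/\omega_i)$ still satisfies Assumption 3.5. The step size of block $i$ becomes

$$h_0=\eta\gamma_x/\omega,\qquad h_i=\eta\gamma_y\quad(1\le i\le K),\qquad h_i=\eta\gamma_z\quad(i>K).$$

Conditions (3)–(5) give $h_0\le h_i\le1/L$. Also, $g(u^*(x))=(\omega\nabla F(x),0,\dots,0)$.

**Lemma A.1 (Weak coupling between levels).** *For $u,u'\in\mathcal U$, the following hold.*

*(a) $|g_n(u;\xi)-g_n(u';\xi)|_\xi\le2L|u-u'|$ and $|g_n(u;\xi)-g_n(u)|_\xi\le\sigma$.*

*(b) There are symmetric matrices $A_i$, with $A_0=0$ and $\mu I\preceq A_i\preceq LI$ for $i\ge1$, such that*

$$g^i(u)-g^i(u')=A_i(u^i-u'^i)+r^i,\qquad |r|\le\tfrac\mu4|u-u'|.$$

*(c) The map $x\mapsto(u^{*i}(x))_{i\ge1}$ is $\frac13$-Lipschitz, and $\omega\nabla F$ is $\frac\mu3$-Lipschitz.*

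*Proof.* Call $g^i$ row $i$ for $i\ge1$, and call $g^0$ row $2K+1$. By (2), row $i$ depends only on blocks $j\le i$.

Before rescaling, its Lipschitz constant in block $j$, measured in $|\cdot|_\xi$, is at most $2L\kappa^{i-K}$ if $j\le K<i$. Indeed, the row has two terms, and every $z$ in it has norm at most $\kappa^{i-K}$. For the other pairs $(i,j)$, the constant is at most $L$ if $j\in\{i-1,i\}$, and zero otherwise.

Rescaling multiplies these constants by $\omega_i/\omega_j$. The diagonal constants remain at most $L$, while those with $j<i$ become at most $\mu5^{j-i}$. The matrix $(\mu5^{j-i})_{j<i}$ has row and column sums at most $\mu/4$, so its operator norm is at most $\mu/4$.

(a) The Lipschitz constant is therefore at most $L+\mu/4\le2L$. The rescaled row $i$ has standard deviation at most $5^{-i}\sigma$, which gives the variance bound.

(b) For $i\ge1$, first change block $i$ alone from $u^i$ to $u'^i$. This accounts for a term $A_i(u^i-u'^i)$, where $A_i$ is an average of values of some $H_k$. The rest of the difference, and all of the difference in $g^0$, is controlled by the off-diagonal constants.

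(c) Apply (b) to $u^*(x)$ and $u^*(x')$, and let $d$ be their distance in the blocks $i\ge1$. Since $g^i$ vanishes at both points for $i\ge1$,

$$\mu d\le|r|\le\tfrac\mu4(|x-x'|+d).$$

Hence $d\le\frac13|x-x'|$ and $|r^0|\le\frac\mu3|x-x'|$. ∎

## B. Key Descent and Optimization Errors

Define

$$u_t^*=u^*(\bar x_t),\qquad e_t=\bar U_t-u_t^*,\qquad \mathcal E_t=P_t-g(\bar U_t),\qquad m_t=\bar P_t^0.$$

Since $D\mathbf 1=0$, we have $\bar P_t=\bar M_t$ and $\bar x_{t+1}=\bar x_t-h_0m_t$. By convexity $\bar U_t\in\mathcal U$, so Lemma A.1(b) gives

$$m_t=\omega\nabla F(\bar x_t)+r_t^0+\bar{\mathcal E}_t^0,\qquad \bar P_t^i=A_{i,t}e_t^i+r_t^i+\bar{\mathcal E}_t^i\quad(i\ge1),\qquad|r_t|\le\tfrac\mu4|e_t|. \tag{10}$$

**Lemma B.1 (Descent).**

$$\omega^2\|\nabla F(\bar x)\|^2\le\frac{2\omega(F(x_0)-F_*)}{h_0T}-\frac12\|m\|^2+\Big(\frac\mu4\|e\|+\|\mathcal E\|\Big)^2.$$

*Proof.* Lemma A.1(c) and $h_0\mu\le1$ give

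$$\omega F(\bar x_{t+1})\le\omega F(\bar x_t)-\frac{h_0}2\Big(|\omega\nabla F(\bar x_t)|^2+\frac12|m_t|^2-|m_t-\omega\nabla F(\bar x_t)|^2\Big).$$

Take expectations, average over $t$, and use (10). ∎

**Lemma B.2 (Optimization error at all levels).** *Let*

$$\Gamma^2=\sum_{i\ge1}\frac\mu{h_i}\big(\|(\tilde U^i)^\perp\|^2-\|(U^i)^\perp\|^2\big)_+.$$

*Then*

$$\tfrac34\mu\|e\|\le\tfrac13\|m\|+\|\mathcal E\|+\Gamma+O(\sqrt{\mathcal R}).$$

*Proof.* Fix $i\ge1$. The projection acts blockwise and does not increase the distance to $u_{t+1}^{*i}$. Splitting both distances into mean and deviation gives

$$|e_{t+1}^i|^2+|(U_{t+1}^i)^\perp|^2\le|e_t^i-h_i\bar P_t^i-\Delta u_t^{*i}|^2+|(\tilde U_t^i)^\perp|^2.$$

Put $b_t^i=r_t^i+\bar{\mathcal E}_t^i+\Delta u_t^{*i}/h_i$. By (10) and (8), the first term on the right is

$$|(I-h_iA_{i,t})e_t^i-h_ib_t^i|^2\le(1-h_i\mu)|e_t^i|^2+\frac{h_i}\mu|b_t^i|^2.$$

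Take expectations and average over $t$, using $U_0^\perp=0$. Then multiply by $\mu/h_i$ and sum over $i\ge1$. Since $e_t^0=0$,

$$\mu^2\|e\|^2\le\|b\|^2+\Gamma^2+\sum_{i\ge1}\frac{\mu|e_0^i|^2}{h_iT}.$$

The last sum is $O(\mathcal R)$. Lemma A.1(c) and $h_0\le h_i$ give $\|b\|\le\frac\mu4\|e\|+\|\mathcal E\|+\frac13\|m\|$. Taking square roots proves the claim. ∎

## C. Gradient Estimation Errors

Let $\Psi_t=M_t-G(U_t)$ and $\theta_s=\alpha_s\eta^2$. Let $U^{[s]}$ consist of the rows of $U$ on which the group $G^s$ can depend: the $x$ and $y$ rows if $s=y$, and all rows otherwise.

**Lemma C.1 (Variance reduction).** *For $s\in\{x,y,z\}$, put*

$$\nu_s=2L\|\Delta U^{[s]}\|+\sigma\big(\theta_s+(S_0T)^{-1/2}\big).$$

*Then $\|\bar\Psi^s\|\le\nu_s/\sqrt{\theta_sN}$ and $\|\Delta M^s\|\le2\nu_s$.*

*Proof.* Restrict $M$, $G$ and $\Psi$ to group $s$, and drop $s$ from the notation. Set

$$\Xi_t=G(U_{t+1};\xi_{t+1})-G(U_t;\xi_{t+1})+\theta\big(G(U_t;\xi_{t+1})-G(U_t)\big).$$

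Let $\mathbb E_t$ condition on the samples up to time $t$, which determine $U_{t+1}$. The update of $M$ reads

$$\Delta M_t=\Xi_t-\theta\Psi_t,\qquad \Psi_{t+1}=(1-\theta)\Psi_t+\Xi_t-\mathbb E_t\Xi_t.$$

The columns of $\Xi_t-\mathbb E_t\Xi_t$ are conditionally independent and centered. Hence both $\phi_t=\mathbb E|\Psi_t|^2$ and $\phi_t=N\,\mathbb E|\bar\Psi_t|^2$ satisfy

$$\phi_{t+1}\le(1-\theta)\phi_t+\mathbb E|\Xi_t|^2,\qquad\phi_0\le\sigma^2/S_0.$$

Lemma A.1(a) gives $\|\Xi\|\le2L\|\Delta U^{[s]}\|+\theta\sigma$. By (9), both $\theta\|\Psi\|^2$ and $\theta N\|\bar\Psi\|^2$ are at most $\nu^2$. Finally, $\|\Delta M\|\le\|\Xi\|+\theta\|\Psi\|\le2\nu$. ∎

## D. Consensus and Feedback Errors

One lemma covers both the variables and the trackers.

**Lemma D.1 (Compressed gossip with projection).** *Let $0<a\le\delta/10$, and let $\Pi$ project each column onto a closed convex set that contains the columns of $V_0$. For any square-integrable input $B_t$, consider*

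$$V_{t+1}=\Pi(\tilde V_t),\qquad\tilde V_t=V_t+B_t-a\hat V_tD,\qquad\hat V_{t+1}=\hat V_t+\mathcal C(V_{t+1}-\hat V_t).$$

*Put $v^2=\frac1T\mathbb E\big(|V_0^\perp|^2+|\hat V_0-V_0|^2\big)$. Then*

$$\|\Delta V\|\le2\|B\|+\sqrt\delta\,v, \tag{11}$$

$$\|\tilde V^\perp\|^2\le\Big(1-\frac{ap}2\Big)\|V^\perp\|^2+\frac{4\|B\|^2}{ap}+10v^2, \tag{12}$$

$$\|V^\perp\|\le\frac{3\|B\|}{ap}+\frac{5v}{\sqrt{ap}}. \tag{13}$$

*Proof.* Write $E_t=\hat V_t-V_t$, $w=\sqrt\delta\,v$ and $|V|_D^2=\langle V,VD\rangle$. On $\mathbf 1^\perp$ the eigenvalues of $D$ lie in $[p,2]$, so

$$p|V^\perp|^2\le|V|_D^2\le2|V^\perp|^2,\qquad|VD|^2\le2|V|_D^2.$$

Assumption 3.5 gives $|E_{t+1}|\le(1-\delta/2)|E_t|+|\Delta V_t|$. By (8) and (9),

$$\|E\|\le\frac2\delta(\|\Delta V\|+w). \tag{14}$$

*Movement.* The columns of $V_t$ lie in the convex set, so the projection satisfies $|\Delta V_t|^2\le\langle\Delta V_t,\tilde V_t-V_t\rangle$. Expanding the right side gives

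$$|\Delta V_t|^2\le\langle\Delta V_t,B_t-aE_tD\rangle+\frac a2\big(|V_t|_D^2-|V_{t+1}|_D^2+|\Delta V_t|_D^2\big).$$

The energies $|V_t|_D^2$ telescope. Averaging and applying Cauchy–Schwarz, we get

$$(1-a)\|\Delta V\|^2\le\|\Delta V\|\big(\|B\|+2a\|E\|\big)+av^2.$$

By (14) and $a\le\delta/10$,

$$0.5\|\Delta V\|^2\le\|\Delta V\|(\|B\|+0.4w)+0.1w^2.$$

If $\|\Delta V\|>w$, dividing by $\|\Delta V\|$ gives (11). Otherwise (11) is immediate.

*Consensus.* Polarization and $a\le\frac12$ give

$$
\begin{aligned}
|V_t^\perp-a\hat V_tD|^2&=|V_t^\perp|^2-a\big(|V_t|_D^2+|\hat V_t|_D^2-|E_t|_D^2\big)+a^2|\hat V_tD|^2\\
&\le(1-ap)|V_t^\perp|^2+2a|E_t|^2.
\end{aligned}
$$

Adding $B_t^\perp$ and using Young's inequality with parameter $ap/2$, we obtain

$$|\tilde V_t^\perp|^2\le\Big(1-\frac{ap}2\Big)|V_t^\perp|^2+3a|E_t|^2+\frac3{ap}|B_t|^2.$$

By (14) and (11),

$$3a\|E\|^2\le\frac{96a}{\delta^2}(\|B\|^2+w^2)\le\frac{\|B\|^2}a+10v^2,$$

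which proves (12).

Finally, $|V^\perp|^2$ is half the mean squared distance between pairs of columns, so $\Pi$ does not increase it. Thus $\|V^\perp\|^2\le v^2+\|\tilde V^\perp\|^2$. With (12), this gives $\|V^\perp\|^2\le8\|B\|^2/(ap)^2+22v^2/(ap)$, and (13) follows. ∎

## E. Proof of Theorem 5.1

Put $a=\rho\eta$ and $q=\|P\|/\kappa$. Conditions (4) and (5) give

$$Lh_i\le c\min\{ap,\beta p\}\ \text{ for all }i,\qquad Lh_i\le c\sqrt{\theta_sN}\ \text{ for each block }i\text{ of }U^{[s]}. \tag{15}$$

**Step 1: the direction error.** Lemma D.1 applies to any collection of blocks of $U$, with inputs $-h_iP^i$ and $v=0$. By (11), (13) and (15),

$$2L\|\Delta U^{[s]}\|\le4c\min\{\beta p,\sqrt{\theta_sN}\}\|P\|,\qquad2L\|U^\perp\|\le6c\|P\|.$$

Insert the first bound in Lemma C.1. Stacking the three groups costs a factor $\sqrt3<2$, so

$$\|\bar\Psi\|\le8c\|P\|+O(\sqrt{\mathcal R}),\qquad\frac{\|\Delta M\|}{\beta p}\le16c\|P\|+O(\sqrt{\mathcal R}).$$

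Next apply Lemma D.1 to $P$, with mixing step $\beta$, input $\Delta M$ and no projection. Here $v^2\le2\,\mathbb E|M_0|^2/T=O((1+\zeta)/T)$, because every term of (2) other than the gradients in $\zeta$ is bounded on $\mathcal U$. Hence

$$\|P^\perp\|\le48c\|P\|+O(\sqrt{\mathcal R}).$$

Since $\bar P_t=\bar M_t$, we can write

$$\mathcal E_t=P_t^\perp+\bar\Psi_t+\big(\overline{G(U_t)}-g(\bar U_t)\big).$$

The last term has norm at most $2L|U_t^\perp|$. The three coefficients of $\|P\|$ add up to $62c\le1/(15\kappa)$, so

$$\|\mathcal E\|\le\frac q{15}+O(\sqrt{\mathcal R}). \tag{16}$$

**Step 2: the optimization error.** Applying (12) to each block and using (15) gives

$$\Gamma^2\le\sum_{i\ge1}\frac{4\mu h_i}{ap}\|P^i\|^2\le0.004\,q^2\le\Big(\frac q{15}\Big)^2.$$

Lemma B.2 and (16) now yield

$$\mu\|e\|\le\frac49\|m\|+\frac8{45}q+O(\sqrt{\mathcal R}). \tag{17}$$

**Step 3: the tracker.** We have $P_t^0=m_t+(\mathcal E_t^0)^\perp$. For $i\ge1$, we have $P_t^i=g^i(\bar U_t)-g^i(u_t^*)+\mathcal E_t^i$. Thus $\|P\|\le\|m\|+2L\|e\|+\|\mathcal E\|$, and since $\kappa\ge1$,

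$$q\le\|m\|+2\mu\|e\|+\|\mathcal E\|. \tag{18}$$

**Final step.** Substituting (16) and (17) into (18) gives $q\le\frac{17}9\|m\|+\frac{19}{45}q+O(\sqrt{\mathcal R})$. Hence $q\le4\|m\|+O(\sqrt{\mathcal R})$. Using (16) and (17) once more,

$$\frac\mu4\|e\|+\|\mathcal E\|\le\frac{\|m\|+q}9+O(\sqrt{\mathcal R})\le\frac59\|m\|+O(\sqrt{\mathcal R}).$$

Because $(5/9)^2<1/2$, the square of the left side is at most $\frac12\|m\|^2+O(\mathcal R)$. Insert this in Lemma B.1 and divide by $\omega^2$. Since $\omega h_0=\eta\gamma_x$, we obtain (6). ∎

## F. Proof of Corollary 5.2

It remains to compare the hypotheses and the two bounds. With all six constants equal to $L$, the conditions in Eq. (58) of [ZZGH] imply, on discarding some factors smaller than one,

$$
\begin{gathered}
\beta\le\delta/10,\qquad\rho\le\delta/100,\qquad\sqrt\chi\ge5600\cdot256^{K-1}\kappa^{K+1},\\
\ell\gamma_x\le\frac{\min\{\gamma_y,\gamma_z\}}{\sqrt{6\chi}},\qquad \ell\gamma_z\le\min\{\rho p,\beta p,\sqrt{\alpha_xN}\},\\
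\ell\gamma_y\le\min\{\rho p,\sqrt{\alpha_xN}\},\qquad\ell\gamma_y\le\frac{\tilde A}{12800}\min\{\beta^2p^2,\alpha_yN\}.
\end{gathered}
$$

Here we have taken their level index to be $k=K$. Their definitions of $\ell$ and $\tilde A$, in and after their Eq. (57), give

$$\ell\ge C_{z_K}\Delta_{d_K}\ge\tfrac38\kappa^{K+2},\qquad \ell\ge\kappa\sqrt{\Delta_{a_K}\Delta_{aa}}\ge\kappa L\sqrt{10\chi},$$

$$\tilde A\le32+\frac{16}3\chi+256\gamma_z^2\kappa^2L^2\Big(\frac{160}{\alpha_xN}+\frac{1216}{\beta^2p^2}\Big).$$

The middle expressions in the bounds on $\ell$ are in their notation.

Condition (3) is immediate. Condition (5) holds because

$$\sqrt{6\chi}\,\ell\ge5000\cdot256^{K-1}\kappa^{2K+3}\ge250\cdot25^{K-1}\kappa^{2K+2}=1/\omega.$$

For (4), note that $\ell\ge L/c$, $\alpha_z\ge\alpha_x$ and $\eta\le1$. This settles everything except the bounds on $\gamma_y$ by $\beta p$ and $\sqrt{\alpha_yN}$. The bounds on $\gamma_z$, $\ell$ and $\chi$ show that $\tilde A\le6\chi$. Multiplying $\ell\gamma_y\le\rho p\le1/100$ by the last listed bound on $\ell\gamma_y$ gives

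$$L^2\gamma_y^2\le\frac{6\chi L^2}{1.28\cdot10^6\,\ell^2}\min\{\beta^2p^2,\alpha_yN\}\le c^2\min\{\beta^2p^2,\alpha_yN\}.$$

Thus Theorem 5.1 applies. Since $\eta\le1$, $\beta p\le1$ and $\chi\ge1$, each term of $\mathcal R$ is at most a constant times a term of (7). ∎
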